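# One Width, Many Patterns: SpeedE Captures Coherent Layered Pattern Sets in Asymptotically Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SpeedE simplifies the knowledge graph embedding model ExpressivE by giving all relations one shared width. It is known to capture each of the seven core inference patterns in isolation. We prove that it also captures sets mixing all seven types, provided they are *coherent* (no relation is forced to be empty) and *layered*. Layering means that compositions are neither nested nor fed by recursive intersections, and that negative patterns avoid relations derived by intersection or composition. We show that (1) for $m$ relations, $(3/2+o(1))m^2$ dimensions suffice and are necessary in the worst case, and (2) SpeedE captures such a set faithfully whenever any convex coordinate-wise model does. We also show that (3) sharing the width has a price. It asymptotically doubles the worst-case dimension for composition-free layered sets, and it rules out a non-layered set that ExpressivE captures.

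## 1 Introduction

Region-based knowledge graph embeddings assign a geometric region to every relation, so that logical rules become statements about these regions. SpeedE (Pavlović and Sallinger, 2024) is a particularly lean model of this kind. It replaces the width vectors of ExpressivE (Pavlović and Sallinger, 2023) by one constant. Its main theorem says that every *single* core inference pattern can still be captured exactly and exclusively.

**Joint Capture Problem.** Real relations obey many patterns at once. For example, *parent* is anti-symmetric, is the inverse of *child*, subsumes the disjoint relations *mother* and *father*, and composes with itself into *grandparent*. A theorem on single patterns does not cover this situation. Neither do the theorems on pattern sets for octagons (Charpenay and Schockaert, 2024), which treat composition separately from symmetry, inversion and intersection, and omit negative patterns (Table 1).

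*Table 1: Capture results for coordinate-wise models.*

| Source | Model | Captured sets |
|---|---|---|
| Pavlović and Sallinger (2024), Thm. 4.1 | SpeedE | one pattern of any type |
| Charpenay and Schockaert (2024), Prop. 8 | octagons | any set of symmetry, inversion, hierarchy and intersection patterns |
| Charpenay and Schockaert (2024), Prop. 10 | octagons | path rules without inverses or repeated relations |
| **This paper** | SpeedE | **coherent layered sets of all seven types**, including those of rows 1 and 2 |

**Challenge and Methodology.** Convexity prevents some pattern sets from being captured at all. In addition, a bounded SpeedE region cannot be freely resized without tilting it. We put this tilt to use. Its sign determines whether a region reaches further from the diagonal than its compositions do. This lets us violate unwanted intersection patterns in some coordinates and unwanted composition patterns in others.

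**Contribution.** We prove that (1) SpeedE captures every coherent layered set exactly and exclusively. We give (2) an exact criterion for when such a set can be captured faithfully, that is, without satisfying a non-entailed core pattern even vacuously. We show that (3) our dimension bound is worst-case optimal, including its leading constant. Finally, we show that (4) the width, although redundant for single patterns, is not redundant for sets.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 presents the joint capture theorem. Section 5 treats the optimal dimension and the limits of the theorem. Sections 6 and 7 conclude and list limitations. All proofs are in the appendix.

## 2 Related Work

We concentrate on models whose captured patterns can be read off their relation regions.

**Single Patterns.** ExpressivE and SpeedE capture each core pattern separately (Pavlović and Sallinger, 2023, 2024). The SpeedE paper observed that slopes can take over the role of widths in a hierarchy. Our construction starts from this observation.

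**Pattern Sets.** Abboud et al. (2020) stated that BoxE captures all consistent composition-free sets. Charpenay and Schockaert (2024, Prop. 7) refuted this using Helly's theorem and proved the two octagon results in Table 1. The second of these requires that no non-trivial entailed path rule repeats a relation. They later showed that MuRE matches the rule bases known for region-based models (Charpenay and Schockaert, 2025). ReshufflE (Pavlović et al., 2025) captures larger classes of path rules by comparing different coordinates. BoxLitE (Lourenço et al., 2026) embeds DL-Lite$^{\mathcal H}$, which has neither composition nor intersection of relations. Bourgaux et al. (2024) compare the various notions of faithfulness.

**Limits.** Gutiérrez-Basulto and Schockaert (2018) introduced midpoint arguments against convex regions, which we reuse. Gokhale et al. (2026) prove dimension lower bounds for inner-product embeddings of hierarchies. We know of no earlier tight dimension bound for capturing pattern sets with SpeedE or ExpressivE.

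**Our work** combines all seven pattern types in one embedding. Spending one coordinate on each deductively closed set is a standard device, close to canonical-model constructions such as that of BoxLitE. Our restriction on negative patterns resembles the simple-role condition of $\mathcal{SROIQ}$ (Horrocks et al., 2006). The new parts are the tilted-box constructions, the faithfulness criterion and the lower bounds.

## 3 Background

### 3.1 Inference Patterns

Let $\boldsymbol R$ be a set of $m$ relations. A *literal* is a relation $r$ or its inverse $r^-$, where $r^-(X,Y)$ means $r(Y,X)$. We write $u\wedge v$ for $u(X,Y)\wedge v(X,Y)$, and $u\circ v\Rightarrow t$ for $u(X,Y)\wedge v(Y,Z)\Rightarrow t(X,Z)$. For $r,s,t\in\boldsymbol R$, the *core patterns* are:

- the *inclusions*: symmetry $r\Rightarrow r^-$, inversion $r\Rightarrow t^-$ and hierarchy $r\Rightarrow t$;
- intersection $r\wedge s\Rightarrow t$;
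- composition $r\circ s\Rightarrow t$;
- the *negative* patterns: anti-symmetry $r\wedge r^-\Rightarrow\bot$ and mutual exclusion $r\wedge s\Rightarrow\bot$.

Patterns that are not negative are *positive*. The relations in a pattern need not be distinct, and a two-way inversion counts as two inclusions. A set $\Sigma$ of core patterns is *coherent* if it does not entail that some relation is empty.

### 3.2 The SpeedE Model

**Representation.** A *coordinate-wise configuration* of dimension $d$ gives each relation $r$ planar regions $P_1(r),\dots,P_d(r)$. For $\boldsymbol x,\boldsymbol y\in\mathbb R^d$, the triple $r(\boldsymbol x,\boldsymbol y)$ is true iff $(x_i,y_i)\in P_i(r)$ for all $i$. The configuration is *convex* if all these regions are. ExpressivE uses the regions

$$\{(x,y): |x-k_1y-c_1|\le w_1,\ \ |y-k_2x-c_2|\le w_2\}$$

with arbitrary slopes $k_1,k_2$, centers $c_1,c_2$ and widths $w_1,w_2\ge0$. In SpeedE, all widths equal one constant $w>0$. Its variant Min_SpeedE has the same regions, so all our results apply to both.

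**Capturing.** A configuration *satisfies* a pattern if the pattern holds for all vectors in $\mathbb R^d$. We use two notions of capturing a set $\Sigma$.

- *Exactly and exclusively:* all relations are non-empty, $\Sigma$ is satisfied, and every positive core pattern not entailed by $\Sigma$ is violated, unless its body is unsatisfiable in the configuration. This is the notion of Pavlović and Sallinger (2024), applied to sets.
- *Faithfully:* a core pattern is satisfied iff $\Sigma$ entails it. This is the notion of Charpenay and Schockaert (2024), applied to all seven types.

For coherent sets, the second notion implies the first.

## 4 The Methodology

Section 4.1 defines the pattern sets that we capture. Section 4.2 states the main theorem and explains the construction.

### 4.1 Layered Pattern Sets

**Definition 4.1.** *A set $\Sigma$ is* layered *if there are ranks $\rho(r)=\rho(r^-)\in\{0,\dots,m\}\cup\{\infty\}$ such that its patterns obey the following conditions.*

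- *(L1) For an inclusion $r\Rightarrow v$: $\rho(r)\le\rho(v)$.*
- *(L2) For $r\wedge s\Rightarrow t$: $\rho(t)=\infty$ or $\rho(t)>\max(\rho(r),\rho(s))$.*
- *(L3) For $r\circ s\Rightarrow t$: $\rho(r),\rho(s)<\infty$ and $\rho(t)=\infty$.*
- *(L4) Negative patterns contain only relations of rank $0$.*

Literals of finite rank are *lower*, and the others are *upper*. Every set of inclusions and intersections is layered (take all ranks $\infty$). So is every set of inclusions and negative patterns (take all ranks $0$). The example from the introduction is layered, with *grandparent* as its only upper relation.

**Definition 4.2.** *A set $\Sigma$ is* tangled *if it contains a mutual exclusion $r\wedge s\Rightarrow\bot$ and, for some literals $p,q,u$, entails*

$$p\Rightarrow r,\quad p\Rightarrow r^-,\qquad q\Rightarrow s,\quad q\Rightarrow s^-,\qquad u\Rightarrow r,\quad u\Rightarrow s^-.$$

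### 4.2 Joint Capture

**Theorem 4.3.** *Let $\Sigma$ be a coherent layered set over $m$ relations, and let $w>0$.*

1. *Some SpeedE configuration of width $w$ and dimension at most $\frac32m(m+1)+1$ captures $\Sigma$ exactly and exclusively. If $\Sigma$ has no composition patterns, dimension $\frac12m(m+3)+1$ suffices.*
2. *If $\Sigma$ is not tangled, this configuration captures $\Sigma$ faithfully.*
3. *If $\Sigma$ is tangled, no convex coordinate-wise configuration captures $\Sigma$ faithfully.*

A single core pattern over distinct relations is coherent, layered and not tangled. Theorem 4.3 therefore contains Theorem 4.1 of Pavlović and Sallinger (2024).

**Intuition.** Lower relations become slightly tilted boxes, and upper relations become strips around the diagonal. Under one tilt, the top-left corner of a box lies further from the diagonal than any composition of two boxes. A strip can then cut off this corner while containing all compositions, which violates an unwanted inclusion or intersection. Under the opposite tilt, the compositions reach further. A strip can then contain all boxes and cut off an unwanted composition. At most $m$ further coordinates separate the relations that must be disjoint.

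## 5 The Price of a Shared Width

Section 5.1 determines how many dimensions joint capture needs. Section 5.2 examines what happens outside the layered class.

### 5.1 Space Efficiency

The *worst-case dimension* of a model on a class of pattern sets is the least $d$ such that it captures every set in the class exactly and exclusively in at most $d$ dimensions.

**Theorem 5.1.** *Over $m$ relations, the worst-case dimensions are as follows, up to an additive error of $O(m\log m)$.*

| Model | Class | Dimension |
|---|---|---|
| SpeedE | coherent layered sets | $3m^2/2$ |
| SpeedE | coherent layered sets without composition | $m^2/2$ |
| ExpressivE | coherent layered sets without composition | $m^2/4$ |

*The same values hold for faithful capture of the non-tangled sets in these classes.*

**Intuition.** With $O(\log m)$ auxiliary relations, we force each violated pattern to use up two independent directions in which a planar region can grow. An ExpressivE region has up to four such directions, but a SpeedE region has at most three. One coordinate can thus serve two of these patterns in ExpressivE and only one in SpeedE.

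### 5.2 Beyond Layered Sets

**Theorem 5.2.** *There is a coherent set of core patterns over 17 relations that ExpressivE captures faithfully, but that SpeedE cannot capture exactly and exclusively in any dimension.*

**Proposition 5.3.** *If any one of (L1)–(L4) is deleted from Definition 4.1, the resulting class contains a coherent set that SpeedE cannot capture exactly and exclusively in any dimension.*

## 6 Conclusion

One shared width suffices to capture every coherent layered set of core patterns. On these sets, SpeedE achieves faithfulness whenever any convex coordinate-wise model does, and $(3/2+o(1))m^2$ is the optimal worst-case dimension. Individual widths still have value: they asymptotically halve the worst-case dimension in the composition-free case, and they make additional sets capturable.

## 7 Limitations

Layering is sufficient for capture but not necessary. It excludes nested compositions, so our theorem does not subsume the path-rule results for octagons, MuRE or ReshufflE. Exclusiveness and faithfulness refer to core patterns only. For tangled sets, our configuration may satisfy some composition patterns vacuously, including ones in $\Sigma$. Finally, our constructions use margins that shrink with $m$, and we make no claim that training finds them.

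## References

R. Abboud, İ. İ. Ceylan, T. Lukasiewicz, and T. Salvatori. 2020. BoxE: A box embedding model for knowledge base completion. In *NeurIPS*.

C. Bourgaux, R. Guimarães, R. Koudijs, V. Lacerda, and A. Ozaki. 2024. Knowledge base embeddings: Semantics and theoretical properties. In *KR*.

V. Charpenay and S. Schockaert. 2024. Capturing knowledge graphs and rules with octagon embeddings. In *IJCAI*. arXiv:2401.16270.

V. Charpenay and S. Schockaert. 2025. Less is MuRE: Revisiting shallow knowledge graph embeddings. In *EMNLP*.

C. Davis. 1954. Theory of positive linear dependence. *American Journal of Mathematics*, 76:733–746.

P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, and H. Xu. 2026. Compact geometric representations of hierarchies. arXiv:2606.18520.

V. Gutiérrez-Basulto and S. Schockaert. 2018. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *KR*.

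I. Horrocks, O. Kutz, and U. Sattler. 2006. The even more irresistible SROIQ. In *KR*.

B. F. Lourenço, H. Morgan, A. Ozaki, A. Pavlović, and E. Sallinger. 2026. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937.

A. Pavlović and E. Sallinger. 2023. ExpressivE: A spatio-functional embedding for knowledge graph completion. In *ICLR*.

A. Pavlović and E. Sallinger. 2024. SpeedE: Euclidean geometric knowledge graph embedding strikes back. In *Findings of NAACL*, pages 69–92.

A. Pavlović, E. Sallinger, and S. Schockaert. 2025. Faithful differentiable reasoning with reshuffled region-based embeddings. In *KR*.

## A Organization

Section B introduces notation, and Section C records two basic facts. Section D proves Theorem 4.3, Section E proves Theorem 5.1, and Section F proves Theorem 5.2 and Proposition 5.3.

## B Notation

- $[\cdot]$ is $1$ if the enclosed statement holds and $0$ otherwise.
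- $P(u)$ is the region of the literal $u$ in the coordinate under discussion. Thus $P(u^-)$ is the mirror image of $P(u)$ under $(x,y)\mapsto(y,x)$.
- $\Sigma^*$ consists of the patterns of $\Sigma$ and their equivalent mirrored forms. Mirroring inverts every literal and reverses the order of a composition body.
- A set of literals is *closed* if it contains the head of each inclusion or intersection in $\Sigma^*$ whose body literals it contains.
- $\mathrm{cl}(B)$ is the least closed superset of $B$. Under $\Sigma$, the conjunction of $B$ entails each member of $\mathrm{cl}(B)$.
- A body $u\wedge v$ is *consistent* if $\Sigma$ does not entail $u\wedge v\Rightarrow\bot$. We identify the body $u$ with $u\wedge u$.

## C Basic Facts on Capturing

**Lemma C.1 (Coordinates).** *A body is satisfiable iff it is satisfiable in every coordinate. A positive pattern that holds in every coordinate is satisfied. The converse holds if its body is satisfiable.*

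*Proof.* The coordinates of an assignment can be chosen independently, which gives the first two claims. For the converse, suppose the pattern fails in coordinate $i$. Take an assignment satisfying the body and replace its $i$-th coordinates by violating ones. □

**Lemma C.2 (Loops).** *In a convex configuration, a non-empty symmetric relation holds on some pair $(\boldsymbol e,\boldsymbol e)$.*

*Proof.* Take the midpoint of $(\boldsymbol x,\boldsymbol y)$ and $(\boldsymbol y,\boldsymbol x)$. □

## D Proof of Theorem 4.3

Fix $\Sigma$ and its ranks, and set

$$N=3m+2,\qquad \varepsilon=\frac1{100N},\qquad \delta=\frac{\varepsilon}{10},\qquad \eta=4\varepsilon\delta .$$

Then $\eta N=\delta/25$. Scaling the whole space changes the width but not the satisfied patterns, so we may assume $w=1/\varepsilon$.

### D.1 Strips and Tilted Boxes

**Strips.** For $0<\alpha,\beta\le8$, let $S(\alpha,\beta)=\{(x,y):-\alpha\le y-x\le\beta\}$. This is the intersection of the bands $y-x\in[-\alpha,2w-\alpha]$ and $y-x\in[\beta-2w,\beta]$. It is therefore a SpeedE region with $k_1=k_2=1$. Upper literals always receive regions of the form $P(t)=S(\gamma(t^-),\gamma(t))$.

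**Tilted Boxes.** Choose a sign $\kappa\in\{\pm1\}$. For each lower literal $u$, choose a closed interval $I(u)$ with midpoint $c_u$ and half-length $h_u>0$. Put $\theta_u=\varepsilon h_u$ and

$$P(u)=\{(x,y):\ x-\kappa\theta_u y\in I(u),\ \ y-\kappa\theta_{u^-}x\in I(u^-)\}.\tag{1}$$

Dividing by $\theta_u$ turns the first condition into $|y-\kappa(x-c_u)/\theta_u|\le w$. The second condition is treated likewise, so (1) is a SpeedE region.

In both cases $P(u^-)$ is the mirror image of $P(u)$, as required. Call $y-x\le\gamma(t)$, respectively $x-\kappa\theta_ty\in I(t)$, the *first constraint* of $t$. To verify the positive patterns of $\Sigma^*$, it suffices to show that each body implies the first constraint of its head. The other constraint then follows from the mirrored pattern.

**Boxes from Closed Sets.** Given closed sets $A$ and $B$, define $I(u)=[-\alpha(u),\beta(u)]$ for lower $u$ by

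$$\ell(u)=3\rho(u)+[u\in A]+[u^-\in B],$$
$$\alpha(u)=1+\delta[u\in A]+\eta\,\ell(u),\qquad \beta(u)=1+\delta[u^-\in B]+\eta\,\ell(u).$$

Since $0\le\ell(u)\le N$, we have

$$0\le\alpha(u)-1-\delta[u\in A]\le\tfrac{\delta}{25},\qquad 0\le\beta(u^-)-1-\delta[u\in B]\le\tfrac{\delta}{25},\qquad \varepsilon\le\theta_u\le\varepsilon+\tfrac\eta2.\tag{2}$$

Each region (1) contains the origin. On it, $M=\max(|x|,|y|)$ satisfies $M\le1+2\delta+2\varepsilon M$, so $M\le2$. Hence replacing a tilt $\theta_u$ by another tilt $\theta_v$, or by $\varepsilon$, changes the expressions in (1) by at most $\eta$.

**Lemma D.1 (Lower Heads).** *For either sign $\kappa$, these regions have the following properties.*

*(a) They satisfy every positive pattern of $\Sigma^*$ with a lower head.*

*(b) If $u,v$ are lower, $(x,y)\in P(u)$ and $(y,z)\in P(v)$, then $z-x\le2+\delta[u\in A]+\delta[v\in B]+\delta/4$.*

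*Proof.* (a) By (L1)–(L3), such a pattern is an inclusion or intersection with a lower body.

For $u\Rightarrow t$, none of the three summands of $\ell$ decreases from $u$ to $t$. If $\ell(u)=\ell(t)$, the first constraints of $u$ and $t$ coincide. Otherwise $\alpha(t)\ge\alpha(u)+\eta$ and $\beta(t)\ge\beta(u)+\eta$, which absorbs the change of tilt.

For $u\wedge v\Rightarrow t$, condition (L2) gives $\ell(t)>\max(\ell(u),\ell(v))$. As $A$ is closed, some $u'\in\{u,v\}$ has $[u'\in A]\le[t\in A]$. Hence $\alpha(t)\ge\alpha(u')+\eta$, and on $P(u)\cap P(v)$,

$$x-\kappa\theta_ty\ \ge\ x-\kappa\theta_{u'}y-\eta\ \ge\ -\alpha(t).$$

The upper bound $\beta(t)$ follows in the same way, because $B$ is closed under the mirrored pattern.

(b) We have $x\ge\kappa\theta_uy-\alpha(u)$ and $z\le\kappa\theta_{v^-}y+\beta(v^-)$. So $z-x\le\alpha(u)+\beta(v^-)+\eta$, and (2) gives the claim. □

**Lemma D.2 (Upper Heads).** *Let $C$ be closed and $0<\gamma_0\le3$. For every literal $u$, put $\gamma(u)=3$ if $u\in C$ and $\gamma(u)=\gamma_0$ otherwise. Give the upper literals the corresponding strips. Suppose that $y-x\le\gamma(u)$ on $P(u)$ for all lower $u$. Then every inclusion or intersection of $\Sigma^*$ with an upper head holds.*

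*Proof.* The bound $y-x\le\gamma(u)$ holds on $P(u)$ for all literals $u$. Since $C$ is closed, such a pattern with head $t$ has a body literal $u$ with $\gamma(u)\le\gamma(t)$. □

### D.2 Four Kinds of Coordinates

A coordinate is *admissible* if it satisfies all positive patterns of $\Sigma$ and every consistent body $u\wedge v$ is satisfiable in it. It is *composable* if every body $u\circ v$ is satisfiable in it. Both satisfiability conditions are automatic when all regions contain the origin, as they do in the next three propositions.

**Proposition D.3 (Pair Coordinate).** *For every closed set $C$, there is an admissible, composable coordinate with a point that lies in $P(u)$ exactly for the literals $u\in C$.*

*Proof.* Use the boxes for $A=B=C$ and $\kappa=-1$. Use the strips of Lemma D.2 with $\gamma_0=(2+\delta/2)/(1-\varepsilon)$.

For lower $u$ and $(x,y)\in P(u)$, we have $x+\varepsilon y\ge-\alpha(u)-\eta$ and $y+\varepsilon x\le\beta(u^-)+\eta$. Subtracting and using (2) gives

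$$(1-\varepsilon)(y-x)\le2+2\delta[u\in C]+\delta/4.\tag{3}$$

So Lemma D.2 applies. By Lemma D.1(b), compositions of lower literals satisfy $z-x\le2+3\delta\le2+2\varepsilon\le\gamma_0$. Thus all composition patterns hold. Together with Lemma D.1(a), this proves admissibility.

Let $\tau=(1+\delta/2)/(1-\varepsilon)$ and consider the point $(-\tau,\tau)$.

- Since $\gamma_0<2\tau\le3$, it lies in the region of an upper literal iff that literal is in $C$.
- Since $(1-\varepsilon)2\tau=2+\delta$, inequality (3) excludes it from $P(u)$ for lower $u\notin C$.
- For lower $u\in C$, the two expressions in (1) are within $\eta$ of $-1-\delta/2$ and $1+\delta/2$. They lie in $[-1-\delta,0]\subseteq I(u)$ and $[0,1+\delta]\subseteq I(u^-)$, respectively. □

**Proposition D.4 (Path Coordinate).** *For lower relations $r$ and $s$, there is an admissible, composable coordinate that violates every non-entailed pattern $r\circ s\Rightarrow t$.*

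*Proof.* Use the boxes for $A=\mathrm{cl}(\{r\})$, $B=\mathrm{cl}(\{s\})$ and $\kappa=+1$. Use the strips of Lemma D.2 with $\gamma_0=2+3\delta/2$ and

$$C=\mathrm{cl}\big(\{t:\ (u\circ v\Rightarrow t)\in\Sigma^*,\ u\in A,\ v\in B\}\big).$$

For every $t\in C$, the set $\Sigma$ entails $r\circ s\Rightarrow t$.

We claim that $y-x\le2$ on every lower region $P(u)$. Suppose $y-x>2$. Then $x<0<y$, because $|x|,|y|\le2$. As all tilts are at least $\varepsilon$, we get $x\ge\varepsilon y-\alpha(u)$ and $y\le\varepsilon x+\beta(u^-)$. Hence $(1+\varepsilon)(y-x)\le2+4\delta<2(1+\varepsilon)$, a contradiction.

So Lemma D.2 applies. Consider a pattern $u\circ v\Rightarrow t$ of $\Sigma^*$. By Lemma D.1(b), its body implies $z-x\le3$. If $t\notin C$, then $u\notin A$ or $v\notin B$, and the body implies $z-x\le2+5\delta/4<\gamma_0$. Together with Lemma D.1(a), this proves admissibility.

Finally, $(-1-\delta,0)\in P(r)$ and $(0,1+\delta)\in P(s)$ by (2). The pair $(-1-\delta,1+\delta)$ has difference $2+2\delta>\gamma_0$. It therefore lies in no lower region and in no upper region $P(t)$ with $t\notin C$. □

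**Proposition D.5 (Layer Coordinate).** *Some admissible, composable coordinate violates every composition pattern with an upper relation in its body. If $\Sigma$ has no compositions, some admissible, composable coordinate violates every composition pattern.*

*Proof.* Note that $S(i,i)$ composed with $S(j,j)$ is $S(i+j,i+j)$. For the first claim, give lower literals the region $S(1,1)$ and upper literals $S(2,2)$. The positive patterns of $\Sigma$ hold by (L1)–(L3), while a composition with an upper factor contains $S(3,3)$. For the second claim, give every literal $S(1,1)$. □

**Proposition D.6 (Exclusion Coordinates).** *There are at most $m$ admissible coordinates such that each negative pattern of $\Sigma$ holds in at least one of them. If $\Sigma$ is not tangled, they are all composable.*

*Proof.* **Construction.** Let ${\downarrow}v$ be the set of literals from which $v$ is reachable by zero or more inclusions of $\Sigma^*$. Call a relation $r$ *two-sided* if ${\downarrow}r\cap{\downarrow}r^-\neq\emptyset$. Let $E(r)$ be the set of literals $v$ such that $r\wedge v\Rightarrow\bot$ is in $\Sigma$, up to the order of the conjuncts. By coherence, $r^-\notin E(r)$ when $r$ is two-sided.

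We build one coordinate for each relation $r$ with $E(r)\ne\emptyset$. Put $D_+={\downarrow}r$.

- If $r$ is not two-sided, let $\kappa=+1$ and let $D_-$ be the union of ${\downarrow}v$ over all $v\in E(r)$.
- If $r$ is two-sided, let $\kappa=-1$ and let $D_-$ be the union of ${\downarrow}s$ over the two-sided $s\in E(r)$.

All these literals have rank $0$, by (L1) and (L4). Every body $u\wedge v$ with $u\in D_+$ and $v\in D_-$ is inconsistent, so $D_+\cap D_-=\emptyset$ by coherence. Let $\sigma(u)$ be $+1$ on $D_+$, $-1$ on $D_-$, and $0$ elsewhere. The *type* of $u$ is $(\sigma(u),\sigma(u^-))$.

Give each lower literal the region (1), where $I(u)$ is $[\delta,2]$, $[-2,-\delta]$ or $[-3,3]$ according as $\sigma(u)$ is $+1$, $-1$ or $0$. The first two intervals have the same tilt $\theta=\varepsilon(1-\delta/2)$, and the third has tilt $3\varepsilon$. Give each upper literal the strip $S(8,8)$.

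**Positive patterns.** Lower regions and their compositions lie in $[-4,4]^2\subseteq S(8,8)$, so patterns with an upper head hold. Now let the head $t$ be lower, so that the body is lower too.

If $\sigma(t)=0$, any body literal $u$ implies the first constraint of $t$. Indeed, the two first constraints coincide when $\sigma(u)=0$. Otherwise $I(u)\subseteq[-2,2]$, and the change of tilt contributes at most $12\varepsilon<1$.

If $\sigma(t)\ne0$, then $t$ has rank $0$, so the pattern is an inclusion $u\Rightarrow t$. Then $\sigma(u)=\sigma(t)$, and the first constraints coincide.

**Negative patterns.** Literals of opposite sign have disjoint regions, since their first constraints confine the same linear form to disjoint intervals. An anti-symmetry of $r$ thus holds in the coordinate of $r$. A mutual exclusion of $r$ and $s$ holds in the coordinate of either relation that is not two-sided. If both are two-sided, it holds in the coordinate of $r$.

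**Consistent bodies.** Say that $x\in\{\pm\frac12,\pm\frac32\}$ *fits* $u$ if $\sigma(u)$ is $0$ or the sign of $x$. If $x$ fits a lower $u$ and $|y|\le\frac32$, then $x-\kappa\theta_uy\in I(u)$. Upper regions contain all points considered below.

If $u\wedge v$ is consistent, then neither $u,v$ nor $u^-,v^-$ have opposite signs. Choose $x$ fitting $u$ and $v$, and $y$ fitting $u^-$ and $v^-$. Then $(x,y)\in P(u)\cap P(v)$. So the coordinate is admissible.

**Composition bodies.** Consider $u\circ v$. If $u^-$ and $v$ do not have opposite signs, choose $x$ fitting $u$, $y$ fitting $u^-$ and $v$, and $z$ fitting $v^-$. These values satisfy the body.

Otherwise $\sigma(u^-)=\lambda=-\sigma(v)$ with $\lambda\in\{\pm1\}$. Put $\mu=\lambda\kappa$. We look for $x$ fitting $u$ and $z$ fitting $v^-$ with $\mu(z-x)\ge1$.

- If $\sigma(u)\ne\mu$, take $x=-3\mu/2$ and a fitting $z\in\{\pm\frac12\}$.
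- If $\sigma(v^-)\ne-\mu$, take $z=3\mu/2$ and a fitting $x\in\{\pm\frac12\}$.

In either case, let $y=\kappa\theta(x+z)/2$. Then

$$y-\kappa\theta x=-(y-\kappa\theta z)=\kappa\theta(z-x)/2\ \in\ \lambda\cdot[\delta,2].$$

Hence $(x,y)\in P(u)$ and $(y,z)\in P(v)$.

The only remaining case is that $u$ has type $(\lambda\kappa,\lambda)$ and $v$ has type $(-\lambda,-\lambda\kappa)$. If $\kappa=+1$, one of them has type $(+1,+1)$. This makes $r$ two-sided, contrary to the choice of $\kappa$. If $\kappa=-1$, then $u$ or $u^-$ has type $(+1,-1)$. This literal entails $r$ and $s^-$ for some $s\in E(r)$, and both $r$ and $s$ are two-sided. So $\Sigma$ is tangled. □

### D.3 Completing the Proof

**Parts 1 and 2.** Combine the following coordinates:

- the $m(m+1)/2$ pair coordinates for the sets $\mathrm{cl}(\{r,s\})$ with $r,s\in\boldsymbol R$, allowing $r=s$;
- the at most $m^2$ path coordinates, omitted if $\Sigma$ has no compositions;
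- the appropriate layer coordinate;
- the at most $m$ exclusion coordinates.

Their number obeys the stated bounds. By Lemma C.1, the configuration satisfies $\Sigma$ and hence all its consequences. Moreover, every consistent body is satisfiable. So all relations are non-empty, and every non-entailed negative pattern is violated.

A non-entailed inclusion or intersection has a consistent body, and its head lies outside the closure of that body. It fails in the corresponding pair coordinate, so it is violated by Lemma C.1.

A non-entailed composition fails in a path coordinate or in the layer coordinate. It is therefore violated whenever its body is satisfiable. This proves Part 1. If $\Sigma$ is not tangled, all coordinates are composable, so every composition body is satisfiable. This proves Part 2.

**Part 3.** Let $r,s,p,q,u$ be as in Definition 4.2. Suppose a convex coordinate-wise configuration captures $\Sigma$ faithfully.

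First, no pattern $v\circ v'\Rightarrow r$ is entailed. To see this, take three entities $e_1,e_2,e_3$ and let all upper relations hold everywhere. Let the lower literals of $\mathrm{cl}(\{v\})$ hold on $(e_1,e_2)$ and those of $\mathrm{cl}(\{v'\})$ on $(e_2,e_3)$, with no other lower facts. By layering and coherence, this is a model of $\Sigma$. In it, $r(e_1,e_3)$ is false because $\rho(r)=0$.

By faithfulness, the composition of any two relations is therefore satisfiable. We may assume that $p$ and $q$ are relations, since $p^-$ and $q^-$ have the same defining properties. Also, $u\circ u$ is satisfiable iff $u^-\circ u^-$ is. Hence both $p\circ q$ and $u\circ u$ are satisfiable.

In some coordinate, $P(r)\cap P(s)=\emptyset$. There, choose $(x,y),(y,z)\in P(u)$, as well as $(x',y')\in P(p)$ and $(y',z')\in P(q)$. Then

$$(x,y),\ (y,z),\ (x',y'),\ (y',x')\in P(r),$$
$$(z,y),\ (y,x),\ (z',y'),\ (y',z')\in P(s).$$

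The convex hulls of these two finite sets are disjoint. So some linear form $aX+bY$ is strictly larger at every point of the first row than at every point of the second. Comparing the rows column by column gives

$$a(x-z)>0,\qquad b(z-x)>0,\qquad a(x'-z')>0,\qquad b(x'-z')>0.$$

The first two inequalities imply $ab<0$ and the last two imply $ab>0$, a contradiction. □

## E Proof of Theorem 5.1

### E.1 Upper Bounds

The bounds for SpeedE follow from Theorem 4.3. For ExpressivE and composition-free $\Sigma$, one coordinate can replace the pair coordinates of two closed sets $C$ and $C'$. For every literal $u$, put

$$I(u)=\big[-1-[u\in C],\ 1+[u\in C']\big],\qquad P(u)=I(u)\times I(u^-).$$

These rectangles are ExpressivE regions containing the origin. They satisfy all inclusions and intersections of $\Sigma$, because $C$ and $C'$ are closed. The point $(-2,0)$ lies in $P(u)$ iff $u\in C$, and $(2,0)$ lies in $P(u)$ iff $u\in C'$. Keeping the layer and exclusion coordinates gives dimension at most $\lceil m(m+1)/4\rceil+m+1$.

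### E.2 Independent Directions of Growth

Let $\Omega=\{\pm1,\dots,\pm k\}$, and take a relation $f_U$ for each $U\subseteq\Omega$. The *lattice patterns* $\Lambda(\Omega)$ are

$$f_U\Rightarrow f_V\ \ (U\subsetneq V),\qquad f_U\wedge f_V\Rightarrow f_{U\cap V}\ \ (U,V\text{ incomparable}),\qquad f_U\Rightarrow f_{-U}^{\,-},$$

where $-U=\{-\omega:\omega\in U\}$.

Suppose a configuration with non-empty relations satisfies $\Lambda(\Omega)$. All bodies of these patterns are satisfiable, since they contain $f_\emptyset$. Fix a coordinate and write $P_U=P(f_U)$. By Lemma C.1, $P_U\cap P_V=P_{U\cap V}$, and $P_{-U}$ is the mirror image of $P_U$. Call $\omega\in\Omega$ *active* in this coordinate if $P_{\{\omega\}}\ne P_\emptyset$. Then $\omega$ is active iff $-\omega$ is.

**Lemma E.1.** *A coordinate has at most four active elements in ExpressivE and at most three in SpeedE.*

*Proof.* Let $W$ be a set of at least two active elements, and put $Q_\omega=P_{W\setminus\{\omega\}}$ for $\omega\in W$. The intersection of all the $Q_\omega$ is $P_\emptyset$. If $Q_\omega$ is omitted, the intersection is $P_{\{\omega\}}\supsetneq P_\emptyset$.

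Each $Q_\omega$ is defined by four closed half-planes. From the list of all these half-planes, choose a minimal sublist $\mathcal H$ with intersection $P_\emptyset$. Every $Q_\omega$ must contribute to $\mathcal H$, so $|W|\le|\mathcal H|$. We bound $|\mathcal H|$ according to the shape of $P_\emptyset$.

- *A band or a line.* All members of $\mathcal H$ have parallel boundaries, so $|\mathcal H|=2$.
- *A parallelogram with interior.* There is one member per edge, so $|\mathcal H|=4$.
- *A segment.* A neighborhood of its midpoint shows that $\mathcal H$ contains both half-planes bounded by its line. Two more suffice for the endpoints, so $|\mathcal H|=4$.
- *A point.* By minimality, all boundaries pass through this point, and the normals form a minimal positively spanning set of $\mathbb R^2$. Such a set in $\mathbb R^n$ has at most $2n$ elements (Davis, 1954), so $|\mathcal H|\le4$.

This proves the claim for ExpressivE.

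Now suppose $|W|=4$ in SpeedE. The intersection of two bands of positive width is never a point or a segment. So $P_\emptyset$ is a parallelogram, and each $Q_\omega$ contributes exactly one of its four edge half-planes. The region $P_{\{\omega\}}$ properly contains $P_\emptyset$ and lies in the other three half-planes. It thus contains no line and is a parallelogram. Three edges of $P_\emptyset$ lie on its boundary, so it arises from $P_\emptyset$ by moving the fourth edge outward.

Apply this to two adjacent edges. Together with $P_\emptyset$, we obtain three SpeedE parallelograms with the same edge directions, no two of which are translates.

However, the direction of a band $|x-k_1y-c_1|\le w$ determines $k_1$, and hence the band up to translation. The same holds for a band $|y-k_2x-c_2|\le w$. Two directions can be assigned to these two bands in at most two ways. So there are at most two such parallelograms up to translation, a contradiction. □

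### E.3 Lower Bounds

**The Pattern Set.** Take relations $b_1,\dots,b_n$ with $n\ge3$. Let $\Phi$ consist of the bodies $b_i\wedge b_j$ for $i<j$ and $b_i\circ b_j$ for $i\ne j$, so that $T:=|\Phi|=3\binom n2$. For the composition-free bounds, keep only the first kind, so that $T=\binom n2$.

We need a small perfect hash family, which the standard random argument provides. A random map $\Phi\to\{1,2,3\}$ is injective on a given triple with probability $2/9$. Since $\binom T3(7/9)^{12\ln T}<1$, there is a family $G$ of at most $\lceil12\ln T\rceil$ maps such that each triple of bodies, and hence each pair, is mapped injectively by some $g\in G$.

Let $\Omega=\{\pm1,\pm2,\pm3\}$. Add relations $o$, $t$ and $f_{g,U}$ for $g\in G$ and $U\subseteq\Omega$. The set $\Sigma$ consists of:

- $o\Rightarrow o^-$, and $o\Rightarrow b_i$ for all $i$;
- for each $g$, the patterns $\Lambda(\Omega)$ over the relations $f_{g,U}$, and $f_{g,\emptyset}\Rightarrow t$;
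- $\phi\Rightarrow f_{g,\{g(\phi)\}}$ for all $\phi\in\Phi$ and $g\in G$.

It is layered, with rank $0$ for $o$ and the $b_i$, and rank $\infty$ otherwise. Having no negative patterns, it is coherent and not tangled. It uses $n+O(\log n)$ relations. Given a large $m$, we can thus take $n=m-O(\log m)$ and pad with unused relations.

**No Pattern $\phi\Rightarrow t$ Is Entailed.** If $\phi=b_i\wedge b_j$, take the facts $b_i(e_1,e_3)$ and $b_j(e_1,e_3)$. If $\phi=b_i\circ b_j$, take $b_i(e_1,e_2)$ and $b_j(e_2,e_3)$. Add $f_{g,U}(e_1,e_3)$ whenever $g(\phi)\in U$, and $f_{g,U}(e_3,e_1)$ whenever $-g(\phi)\in U$. These facts form a model of $\Sigma$ in which $\phi$ holds on $(e_1,e_3)$ and $t$ is empty.

**Counting Coordinates.** Let an ExpressivE or SpeedE configuration capture $\Sigma$ exactly and exclusively. By Lemma C.2, $o$ has a loop, so every $\phi\in\Phi$ is satisfiable. Hence each pattern $\phi\Rightarrow t$ fails in some coordinate, and we assign $\phi$ to one such coordinate.

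In that coordinate, the pairs satisfying $\phi$ lie in $P(f_{g,\{g(\phi)\}})$ by Lemma C.1. They do not all lie in $P(t)$, which contains $P(f_{g,\emptyset})$. So for every $g$, both $g(\phi)$ and $-g(\phi)$ are active in the lattice of $g$.

Two bodies assigned to one coordinate would give four active elements for a suitable $g$, and three bodies would give six. By Lemma E.1, SpeedE needs at least $T$ coordinates and ExpressivE at least $T/2$. Substituting $n=m-O(\log m)$ gives the three lower bounds. They also apply to faithful capture, which is the stronger notion. □

## F Proofs of Theorem 5.2 and Proposition 5.3

### F.1 Proof of Theorem 5.2

Let $\Omega=\{\pm1,\pm2\}$. Let $\Sigma$ consist of $\Lambda(\Omega)$ together with

$$f_\emptyset\circ f_{\{2\}}\Rightarrow t,\qquad f_{\{1\}}\circ f_\emptyset\Rightarrow t.$$

This set has 17 relations and no negative patterns, so it is coherent.

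It does not entail $f_{\{1\}}\circ f_{\{2\}}\Rightarrow t$. To see this, label the pairs $(e_1,e_2)$, $(e_2,e_1)$, $(e_2,e_3)$, $(e_3,e_2)$ by $1,-1,2,-2$. Let $f_U$ hold on the pairs whose label is in $U$, and let $t$ be empty. This is a model of $\Sigma$ that violates the pattern.

**SpeedE Fails.** Suppose a SpeedE configuration captures $\Sigma$ exactly and exclusively. By Lemma C.2, $f_\emptyset$ has a loop, so all bodies over the relations $f_U$ are satisfiable. Hence $\Sigma$ holds in every coordinate, while $f_{\{1\}}\circ f_{\{2\}}\Rightarrow t$ fails in some coordinate. There, the two compositions of $\Sigma$ force $P_{\{1\}}\ne P_\emptyset$ and $P_{\{2\}}\ne P_\emptyset$. All four elements of $\Omega$ are then active, contradicting Lemma E.1.

**ExpressivE Succeeds.** Give each $f_U$ rank $0$, and give $t$ rank $\infty$. Conditions (L1), (L3) and (L4) hold, and patterns with a lower head have a lower body. Repeat the construction of Section D with $\ell(u)=0$ and $\theta_u=\varepsilon$ for all lower $u$. The regions (1) are then ExpressivE regions, and (2) remains true.

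All first constraints of lower literals now bound the same linear form. Since $A$ and $B$ are closed, the values $\alpha$ and $\beta$ of a lower head are at least their respective minima over the body. So Lemma D.1(a) holds without (L2).

Lemmas D.1(b) and D.2 and Propositions D.3–D.5 use (L2) only through Lemma D.1(a) and through the fact that lower heads have lower bodies. They therefore remain valid. No exclusion coordinates are needed, so the argument for Parts 1 and 2 in Section D.3 yields a faithful configuration. □

### F.2 Proof of Proposition 5.3

**Deleting (L2).** Use the set from Section F.1.

**Deleting (L4).** Take $r\Rightarrow r^-$, $r\circ r\Rightarrow p$ and $r\wedge p\Rightarrow\bot$, with $\rho(r)=0$ and $\rho(p)=\infty$. One undirected $r$-edge with $p$-loops at both ends is a model, so the set is coherent. In a convex configuration, a non-empty symmetric $r$ has a loop by Lemma C.2. This loop also belongs to $p$, which violates the exclusion.

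**Deleting (L1).** In the previous set, replace the exclusion by $p\Rightarrow p'$ and $r\wedge p'\Rightarrow\bot$, with $\rho(p')=0$. The same argument applies.

**Deleting (L3).** Give all relations rank $0$. Let $o$, $r$ and $s$ be symmetric, with $o\Rightarrow r$ and $o\Rightarrow s$. Add three groups of patterns:

1. $r\circ r\Rightarrow p_1$, $\ r\circ s\Rightarrow p_1$, $\ p_1\circ s\Rightarrow t$;
2. $r\Rightarrow p_2$, $\ r\circ s\Rightarrow p_2$, $\ r\circ s\Rightarrow q_2$, $\ p_2\circ q_2\Rightarrow t$;
3. $r\Rightarrow p_3$, $\ r\circ r\Rightarrow p_3$, $\ s\circ s\Rightarrow q_3$, $\ p_3\circ q_3\Rightarrow t$.

The set is coherent, as it has no negative patterns. From $r(e_1,e_2)$ and $s(e_2,e_3)$, it derives $t$ only on $(e_1,e_2)$, $(e_2,e_2)$ and $(e_2,e_3)$. So $r\circ s\Rightarrow t$ is not entailed.

Now take a convex configuration with non-empty relations that satisfies the set. The loop of $o$ belongs to every relation. So all bodies are satisfiable, and all patterns of the set hold in every coordinate. In any coordinate, let $(x,y)\in P(r)$ and $(y,z)\in P(s)$. One of $x,y,z$ lies weakly between the other two.

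- If it is $y$, then $P(p_1)$ contains $(x,x)$ and $(x,z)$, hence $(x,y)$. Also $(y,z)\in P(s)$.
- If it is $x$, then $P(p_2)$ contains $(x,y)$ and $(x,z)$, hence $(x,x)$. Also $(x,z)\in P(q_2)$.
- If it is $z$, then $P(p_3)$ contains $(x,x)$ and $(x,y)$, hence $(x,z)$. Also $(z,z)\in P(q_3)$.

In each case $(x,z)\in P(t)$. The configuration thus satisfies the non-entailed pattern $r\circ s\Rightarrow t$, whose body is satisfiable. So it does not capture the set exactly and exclusively. □
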